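\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}
\title{On the Second-Order Rate of Large-Field Streaming Codes in the i.i.d.\ Packet Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error probability of Random Linear Streaming Codes (RLSCs) is known exactly in several stochastic channels. This paper asks what the best streaming code can achieve. We consider the i.i.d.\ packet erasure channel with delivery probability $p=1-\eps$, packets of $N$ symbols from an asymptotically large field, and decoding delay $\Delta$. Codes may be nonlinear and time-varying, with unbounded memory. For fixed $N$ and any fixed symbol error probability $P\in(0,\eps)$, we prove that the maximal rate satisfies
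\[
(1-P)R^*=p-\kappa\sqrt{p\eps\ln\Delta/\Delta},\qquad \beta-o(1)\le\kappa\le\beta+\tfrac1{2N}+o(1),
\]
as $\Delta\to\infty$. Here $\beta\in(0,1)$ is an explicit piecewise linear function of $pP/(1-P)$. This determines the order of the second term for every $N$, and its exact constant when $N\to\infty$ after $\Delta$. Discarding part of the source and protecting the rest reliably only gives the constant $1$. The smaller constant is obtained by adding short uncoded repetitions on top of an RLSC. The converse shows that the error events of every first-order optimal code are close to those of such repetitions. For the slot error probability, we obtain the same order at every fixed rate $K/N\in[p,1)$, and the exact constant at $K/N=p$.
\end{abstract}

\section{Introduction}

Interactive audio, video and control applications attach a deadline to every piece of data. They usually tolerate a small fraction of missing data, but they cannot wait for retransmissions. A designer therefore needs to know the largest rate that a channel supports for a given delay and a given error probability. For block codes with the block error criterion, the answer is the normal approximation \cite{PPV}. This paper studies the corresponding question for streaming codes.

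Streaming codes have mostly been studied in two models. In the \textit{deterministic} model, a code must correct a prescribed family of erasure patterns, and rate-optimal codes are known for the standard families \cite{MS,Fong}. In the \textit{stochastic} model, the sharpest results describe particular codes. Using the information debt of \cite{Martinian}, Su et al.\ \cite{Su} computed the error probability of large-field RLSCs. In \cite{SuDisp}, they found the dispersions of RLSCs and of MDS block codes in the packet erasure channel (PEC) with random arrivals. Huang et al.\ \cite{Huang} extended the exact analysis to Gilbert-Elliott channels and to systematic RLSCs. They singled out \textit{instant decodability}: an uncoded packet that gets through is saved even when the rest of the stream cannot be decoded.

Less is known about arbitrary streaming codes. Sahai \cite{Sahai} bounded the error exponent at fixed rates below capacity. Lee, Tan and Khisti proved achievability results at fixed error probability \cite{LTK1}, and a converse for a back-off of $n^{-t}$ with $t<1/3$, where the delay is proportional to $n$ \cite{LTK2}. A fixed per-symbol error probability poses a different difficulty. A code might degrade gracefully, losing only a few more symbols when the channel is slightly worse than expected. For block joint source-channel coding over a binary symmetric channel, Kochman, Ordentlich and Polyanskiy \cite{KOP} proved a penalty of $\Omega(n^{-1/2})$. They noted that separation pays $\sqrt{\ln n/n}$, and left the correct order open. For erasure channels, \cite{RP} bounds graceful degradation between two fixed erasure probabilities.

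Our aim is to find the price of a finite delay over all streaming codes, and to see how much of it instant decodability can remove. Throughout, the channel is the i.i.d.\ PEC with delivery probability $p=1-\eps$. The field size tends to infinity first, as in \cite{Su,Huang}, and the number $N$ of symbols per packet is fixed while $\Delta\to\infty$. Let $\beta:[0,\eps]\to[0,1]$ be the continuous function with
\begin{equation}\label{eq:beta}
\beta(0)=1,\qquad \beta(\eps^d/d)=1-\eps^{d-1}\quad(d=1,2,\dots),
\end{equation}
which is linear between consecutive points $\eps^d/d$. The contributions are as follows.
\begin{itemize}
\item First, we characterize the maximal rate at any fixed symbol error probability $P\in(0,\eps)$ (Theorem \ref{thm:main}):
\[
R^*(\Delta,P)=\frac{1}{1-P}\left(p-\kappa\sqrt{\frac{p\eps\ln\Delta}{\Delta}}\right),\qquad
-o(1)\le \kappa-\beta\Big(\frac{pP}{1-P}\Big)\le\frac1{2N}+o(1).
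\]
For the slot error probability of \cite{Su,Huang}, we find the order of the second term at each rate $K/N\in[p,1)$. At $K/N=p$, we find its exact constant (Corollary \ref{cor:slot}).
\item Second, we construct the codes behind the upper bound on $\kappa$. They superimpose uncoded repetitions of lengths $d$ and $d+1$ on an RLSC. For every $N$, their constant is strictly smaller than that of any scheme which discards a fixed part of the source and delivers the rest reliably.
\item Third, we prove a converse for all codes. It rests on two results:
\begin{enumerate}
\item In a first-order optimal code, almost every symbol with a non-negligible error probability is lost essentially when a fixed, bounded set of packets is erased (Proposition \ref{prop:structure}).
\item These sets account for almost all of the decoder's uncertainty about the erased packets (Proposition \ref{prop:uncertainty}). An area theorem that respects the deadline turns this into a bound on the rate.
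\end{enumerate}
\end{itemize}

Section \ref{sec:model} gives the model. Section \ref{sec:ach} analyzes the new codes, and Section \ref{sec:conv} proves the converse and the main theorem. Section \ref{sec:num} evaluates the constants, and Section \ref{sec:end} concludes. The longer proofs are in the appendices.

\textit{Notations:} We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. For index sets $B$ and $U$, let $s_B=(s_i)_{i\in B}$ and $x_U=(x_u)_{u\in U}$. The symbol $\oplus$ denotes the symmetric difference of sets. $\Ent(\cdot)$ is the Shannon entropy and $h(\cdot)$ is the binary entropy function, both in nats. We put $\delta=\sqrt{p\eps\ln\Delta/\Delta}$.

\section{System Model and Definitions}\label{sec:model}

Fix $p=1-\eps\in(0,1)$ and an integer $N\ge1$.

\textbf{Encoder:} At rate $R\in(0,1]$, timeslot $t$ brings $\lfloor RNt\rfloor-\lfloor RN(t-1)\rfloor\le N$ source symbols. For $R=K/N$, this is the usual model with $K$ symbols per slot. The symbols $s_1,s_2,\dots$ are numbered in order of arrival, and $s_i$ arrives in slot $t_i$. They are independent and uniform on $GF(2^q)$. The packet $x_t\in GF(2^q)^N$ is an arbitrary function of the symbols with $t_i\le t$. There is no feedback.

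\textbf{Packet erasure channel:} Each packet is delivered with probability $p$ and erased otherwise, independently of everything else. The set of delivered slots is denoted by $A$.

\textbf{Decoder:} In slot $t_i+\Delta$, the decoder outputs an estimate $\hat s_i$. It may be any function of $A\cap[t_i+\Delta]$ and the packets delivered so far.

\begin{definition}
The optimal \textit{symbol error probability} is
\[
p_e^*(R,\Delta)=\liminf_{T\to\infty}\ \liminf_{q\to\infty}\ \min_{\text{codes}}\ \frac1{\lfloor RNT\rfloor}\sum_{i:\,t_i\le T}\Pr(\hat s_i\ne s_i).
\]
The \textit{maximal rate} and the \textit{throughput gap} are
\[
R^*(\Delta,P)=\sup\{R\le1:\ p_e^*(R,\Delta)\le P\},\qquad \sigma^*(R,\Delta)=p-R\big(1-p_e^*(R,\Delta)\big).
\]
For $R=K/N$, define $p_{\rm slot}^*$ and $\sigma^*_{\rm slot}$ in the same way, using the fraction of slots in which at least one of the $K$ symbols is wrong.
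\end{definition}

The order of limits is that of \cite{Su,Huang}. Randomized codes give no advantage, since the best seed can be fixed. Clearly $\sigma^*_{\rm slot}\ge\sigma^*$.

The function $\beta$ in (\ref{eq:beta}) is decreasing and convex. Indeed, its slope on $[\eps^{d+1}/(d+1),\eps^d/d]$ is
\[
-\frac p\eps\left(\frac p{d+1}+\frac1{d(d+1)}\right)^{-1},
\]
whose absolute value increases with $d$.

\section{The Analysis of RLSCs with Superimposed Repetitions}\label{sec:ach}

\subsection{A Motivating Example}

When $R>p$, at least a fraction $1-p/R$ of the source is lost. The encoder could discard that fraction in advance. It is better to let the channel choose which symbols are lost.

\begin{example}
Let $c_1,c_2$ be coded symbols of an RLSC, sent in two different slots. The RLSC gains $0$, $1$ or $2$ equations, with variance $2p\eps$. Now take a source symbol $s$ that is not part of the RLSC, and send $c_1+s$ and $c_2+s$ instead. The RLSC gains the equation $c_1-c_2$ if both are delivered, and nothing otherwise. Once the RLSC is decoded, $s$ is recovered from either delivered symbol.

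No delivered symbol is wasted. However, the variance of the number of equations is now $p^2(1-p^2)$. For $p=0.7$, it falls from $0.42$ to about $0.25$. Part of the channel fluctuation is absorbed by the loss of $s$, and such losses had to be incurred anyway.
\end{example}

\subsection{Construction of the Codes}

We call the $N$ positions of a packet \textit{layers}.

\begin{definition}
A \textit{design} of frame length $f$ assigns to each layer a family of pairwise disjoint nonempty subsets of $[f]$, called \textit{groups}. Let $\cD$ list the groups of all layers, with multiplicity. For the random delivered set $A\subseteq[f]$, put
\[
Y=N|A|-\#\{D\in\cD:D\cap A\neq\emptyset\},\qquad
z(\cD)=\frac1{Nf}\sum_{D\in\cD}\eps^{|D|},\qquad v(\cD)=\frac{\Var Y}{N^2f}.
\]
\end{definition}

Taking expectations gives
\begin{equation}\label{eq:count}
|\cD|+\E Y=Nf\big(p+z(\cD)\big).
\end{equation}
A design and a margin $\sigma>0$ define a code. Divide time into frames $0,1,2,\dots$ of $f$ slots, and use the design in each frame. Symbols arriving in frame $j-1$ are \textit{released} in frame $j$, in one of three ways.
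\begin{itemize}
\item One symbol is \textit{attached} to each group.
\item Among the others, an evenly spaced subsequence is \textit{mixed}, at an average of $\mu=\E Y-Nf\sigma$ symbols per frame.
\item The remaining symbols are discarded.
\end{itemize}
Each channel symbol is a linear combination, with independent uniform coefficients, of all mixed symbols released so far. If the channel symbol belongs to a group, the symbol attached to that group is added to it.

\subsection{The Throughput Gap of the Codes}

\begin{lemma}\label{lem:code}
Let $R_\Delta\ge p$ and $R_\Delta\to R<1$. Fix a design that has no groups or satisfies $z(\cD)<R-p$. Then
\[
\limsup_{\Delta\to\infty}\sigma^*(R_\Delta,\Delta)/\delta\le\sqrt{v(\cD)/(p\eps)}.
\]
The same bound holds for $\sigma^*_{\rm slot}$ if $R_\Delta=K/N$ and the design has $K$ identical layers and $N-K$ layers without groups.
\end{lemma}

\begin{lemma}\label{lem:design}
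Let $0<z<\eps$, $\eta>0$ and $\beta=\beta(z)$.

\textbf{(a)} Some design has $z(\cD)<z$ and $v(\cD)/(p\eps)\le\beta^2+\beta(1-\beta)/N+\eta$.

\textbf{(b)} Let $R=K/N$. Some design with $K$ identical layers and $N-K$ layers without groups has $z(\cD)<Rz$ and
\[
v(\cD)/(p\eps)\le1-2R(1-\beta)+R^2\min\{z/(p\eps),\,1-\beta\}+\eta.
\]
\end{lemma}

The proofs are given in Appendix \ref{app:ach}. Combining the two lemmas, and using the design without groups when $R=p$, gives the following theorem.

\begin{theorem}\label{thm:ach}
Fix $p$ and $N$. Let $R_\Delta\ge p$, $R_\Delta\to R<1$ and $\beta=\beta(R-p)$. Then
\[
\limsup_{\Delta\to\infty}\frac{\sigma^*(R_\Delta,\Delta)}{\delta}\le\sqrt{\beta^2+\frac{\beta(1-\beta)}N}.
\]
Moreover, if $R=K/N\in[p,1)$ and $P=1-p/R$, then
\begin{equation}\label{eq:slotach}
\limsup_{\Delta\to\infty}\frac{\sigma^*_{\rm slot}(R,\Delta)}{\delta}\le
\sqrt{1-2R\big(1-\beta(P)\big)+R^2\min\Big\{\frac P{p\eps},\,1-\beta(P)\Big\}}.
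\end{equation}
\end{theorem}

\begin{remark}
\textit{(Related constructions)} Combining uncoded and coded transmission is a classical idea in joint source-channel coding \cite{SVZ,MP}. Here it serves to reduce the variance of the information debt of an RLSC. Groups of size one play the role of the systematic symbols in \cite{Huang}. They are used in Lemma \ref{lem:design}(a) only when $z>\eps^2/2$.
\end{remark}

\section{The Converse for Arbitrary Streaming Codes}\label{sec:conv}

\subsection{Preliminaries}

In the large-field limit, an arbitrary code can be replaced by a function that behaves like the rank of a linear code.

\begin{definition}
A \textit{rank function} with parameters $(R,\Delta,T)$ is a nondecreasing submodular function $H$ on the subsets of $\{s_i:t_i\le T\}\cup\{x_1,\dots,x_T\}$, with $H(\emptyset)=0$. Writing $H(F|G)=H(F\cup G)-H(G)$, we require
\begin{equation}\label{eq:axioms}
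H(s_B)=|B|/N,\qquad H(x_u)\le1,\qquad H\big(x_u\,\big|\,(s_i)_{t_i\le u}\big)=0.
\end{equation}
For $A\subseteq[T]$, the \textit{lost set} is
\[
S(A)=\{i:H(s_i|x_{A\cap[t_i+\Delta]})>0\}.
\]
The \textit{gap} $\sigma$ of $H$ is defined by $\sigma T=\E\{|A|-|S(A)^c|/N\}$.
\end{definition}

The chain rule holds for $H$, and conditioning cannot increase it. We say that $G$ \textit{determines} $F$ if $H(F|G)=0$. The lost set shrinks as $A$ grows.

\begin{lemma}\label{lem:rank}
For all $R$ and $\Delta$, every integer $\ell\ge1$ and every $\eta>0$, there is a rank function with $\sigma\le\sigma^*(R,\Delta)+\eta$ for which $T\ge\Delta$ is a multiple of $\ell$.
\end{lemma}

The proof is in Appendix \ref{app:prelim}. Define the \textit{leakage}
\begin{equation}\label{eq:xi}
\xi(A)=H(x_A|s_{S(A)^c})=H(x_A)-\frac{|S(A)^c|}N=\frac{|S(A)|}N-H(s|x_A),
\end{equation}
where $s$ stands for all source symbols. The equalities hold because $x_A$ determines $s_{S(A)^c}$ and $s$ determines $x_A$. The leakage is the received information that is spent on lost symbols. Since $\xi\ge0$ and $H(x_A)\le|A|$,
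\begin{equation}\label{eq:budget}
0\le\E\,\xi(A)\le\sigma T,\qquad \E H(x_A)\ge(p-\sigma)T,\qquad \E|S(A)|\le(R-p+\sigma)NT.
\end{equation}
In particular, $\sigma^*\ge0$.

We also need a local form of $\xi$. For an interval $I=[a,b]\subseteq[T]$, let $I'=\{i:a-\Delta\le t_i\le b\}$. Put
\[
\zeta_I(A)=\frac{|S(A)\cap I'|}N-H(s_{I'}|x_{A\cap[b+\Delta]}),\qquad
\lambda_I(A)=\sum_{u\in A\cap I}H(x_u|s_{S(A)^c},x_{A\cap[u-1]}),
\]
and $L_I=\zeta_I+\lambda_I$.

\begin{lemma}\label{lem:local}
Let $|I|=\ell$.

\textbf{(a)} Both $\zeta_I$ and $\lambda_I$ are nonnegative and depend only on $A\cap[b+\Delta]$. Also, $L_I\le2\ell+\Delta$.

\textbf{(b)} If $[T]$ is partitioned into intervals of length $\ell$, then $\sum_IL_I(A)\le(3+\Delta/\ell)\,\xi(A)$.

\textbf{(c)} If $A'\subseteq A$, then $|(S(A')\setminus S(A))\cap I'|/N\le L_I(A')+|(A\setminus A')\cap[b+\Delta]|$.
\end{lemma}

This lemma is also proved in Appendix \ref{app:prelim}.

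\subsection{Characterization of the Error Events of Near-Optimal Codes}

In Section \ref{sec:ach}, an attached symbol is typically lost only when its whole group is erased, and each slot lies in at most $N$ groups. The next proposition shows that every code with a vanishing gap has both features.

\begin{prop}\label{prop:structure}
Fix $p$, $N$ and an integer $d\ge1$, and consider a sequence of rank functions with $\sigma\to0$. There are a set $\cG$ of source indices and sets $D_i\subseteq[T]$ with $|D_i|\le d$, $i\in\cG$, for which the following holds. Let $S_0(A)=\{i\in\cG:D_i\cap A=\emptyset\}$. Then

\textbf{(a)} $\sum_{i\in\cG}\Pr\big(i\in S(A)\oplus S_0(A)\big)=o(T)$ and $\sum_{i\notin\cG}\Pr\big(i\in S(A)\big)\le(\eps^d+o(1))NT$;

\textbf{(b)} every slot belongs to $D_i$ for at most $N$ indices $i$.
\end{prop}

The proof is in Appendix \ref{app:structure}. The idea is that a delivered set carries almost no information about its lost symbols. Hence a symbol that is lost under each of several patterns usually stays lost under their union. This forces its error event to be close to an event of the form $\{D_i\cap A=\emptyset\}$. An empty $D_i$ corresponds to a discarded symbol.

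\subsection{The Uncertainty of the Erased Packets}

Given $\cG$ and the sets $D_i$, let
\[
W_I=\big((S(A)\setminus S_0(A))\cap I',\ (S_0(A)\setminus S(A))\cap I'\big)
\]
record the symbols in $I'$ whose fate $S_0$ predicts wrongly.

\begin{prop}\label{prop:uncertainty}
Suppose that $|D_i|\le d$ for all $i\in\cG$, and that Proposition \ref{prop:structure}(b) holds. Let $Q$ be a law under which slots are delivered independently, with probabilities in $[\gamma,1-\gamma]$, where $\gamma>0$. Then
\[
\E_Q\sum_{u\in I}H(x_u|x_A)\le\frac1N\sum_{i\in\cG}|D_i\cap I|\,Q(D_i\cap A=\emptyset)+\frac{6Nd}{\gamma^2}\big(\E_QL_I+\Ent_Q(W_I)\big).
\]
\end{prop}

The proof is in Appendix \ref{app:uncertainty}. A few lost symbols could in principle affect every erased packet. To do so with little leakage, they would have to avoid almost all delivered packets. Their identity would then reveal much of the erasure pattern, which is impossible when $W_I$ has small entropy.

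\subsection{The Second-Order Rate}

\begin{theorem}\label{thm:conv}
Fix $p$ and $N$, and let $R_\Delta\to R\in[p,1)$. Then
\[
\liminf_{\Delta\to\infty}\sigma^*(R_\Delta,\Delta)/\delta\ge\beta(R-p).
\]
\end{theorem}

\begin{IEEEproof}
Fix $\eta\in(0,1)$ and an integer $d$ with $\eps^d<1/2$. Put $\ell=\lceil\eta\Delta\rceil$ and $\theta=(1-\eta)\delta$. By Lemma \ref{lem:rank}, choose rank functions with $\sigma\le\sigma^*(R_\Delta,\Delta)+1/\Delta$ and with $T$ a multiple of $\ell$. It suffices to bound $\sigma$ from below. Since $\beta\le1$, we may restrict attention to those $\Delta$ for which $\sigma\le\delta$. Take $\cG$ and $D_i$ from Proposition \ref{prop:structure}.

\textit{Step 1: An area theorem, one interval at a time.} Partition $[T]$ into intervals of length $\ell$. For such an interval $I=[a,b]$ and for $y\in[0,\theta]$, let $Q=Q_{I,y}$ be the product law with delivery probability
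\[
p\ \text{ before } I,\qquad p-y\ \text{ in } I,\qquad p-\theta\ \text{ after } I.
\]
Write $\langle\cdot\rangle$ for the average over a uniform $I$ and a uniform $y$. Let
\[
X=\Big\langle\frac1\ell\,\E_Q\sum_{u\in I}H(x_u|x_A)\Big\rangle.
\]
For a product law with delivery probabilities $p_u\le p$,
\[
\frac{\partial}{\partial p_u}\E H(x_A)=\E H(x_u|x_{A\setminus\{u\}})=\frac{\E H(x_u|x_A)}{1-p_u}\le\frac{\E H(x_u|x_A)}\eps.
\]
Raise the probabilities from $p-\theta$ to $p$, interval by interval from left to right. The laws along this path are exactly the $Q_{I,y}$. The value of $\E H(x_A)$ is at most $(p-\theta)T$ at the start. By (\ref{eq:budget}), it is at least $(p-\sigma)T$ at the end. Hence
\begin{equation}\label{eq:area}
\sigma\ge\theta\,(1-X/\eps).
\end{equation}

\textit{Step 2: The leakage stays small under $Q$.} On $[b+\Delta]$, the law $Q$ differs from the true law in at most $\ell+\Delta$ coordinates. Under $Q$, the log-likelihood ratio of these coordinates has variance $O(\ln\Delta)$. For large $\Delta$, its mean is at most
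\[
(1+o(1))\frac{(\ell+\Delta)\theta^2}{2p\eps}\le\frac{1-\eta}2\ln\Delta.
\]
By Chebyshev's inequality, the likelihood ratio is at most $\Delta^{1/2-\eta/4}$ with $Q$-probability $1-o(1)$, uniformly in $I$ and $y$. Lemma \ref{lem:local}(a), (b) and (\ref{eq:budget}) now give
\begin{equation}\label{eq:smallL}
\langle\E_QL_I\rangle\le\Delta^{1/2-\eta/4}(3\ell+\Delta)\sigma+o(\Delta)=o(\Delta).
\end{equation}

\textit{Step 3: The prediction $S_0$ stays accurate under $Q$.} Couple $A'\sim Q$ with a true pattern $A$, slot by slot, so that $A'\subseteq A$. By Lemma \ref{lem:local}(c) and (\ref{eq:smallL}), the sets $S(A')$ and $S(A)$ differ on average in $o(\Delta)$ elements of $I'$. The same holds for $S_0(A')$ and $S_0(A)$, since each index changes status with probability at most $d\theta$.

Let $M=N(2\ell+\Delta)\ge|I'|$. Each index lies in at most $2+\Delta/\ell$ of the sets $I'$. Proposition \ref{prop:structure}(a) therefore gives
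\[
\big\langle\E_Q|(S(A)\oplus S_0(A))\cap I'|\big\rangle\le(\eps^d+o(1))M.
\]
A random subset of $[M]$ with mean size $cM$ has entropy at most $Mh(c)$. By concavity of $h$,
\begin{equation}\label{eq:smallW}
\langle\Ent_Q(W_I)\rangle\le2M\big(h(\eps^d)+o(1)\big).
\end{equation}

\textit{Step 4: Optimization over the sizes of the sets $D_i$.} For $j\in[d]$, let $w_j=j\cdot\#\{i\in\cG:|D_i|=j\}/(NT)$. Apply Proposition \ref{prop:uncertainty} with $\gamma=\min(p,\eps)/2$, and use (\ref{eq:smallL}) and (\ref{eq:smallW}). We obtain
\begin{equation}\label{eq:X}
X\le\sum_{j=1}^dw_j\eps^j+c\,d\,h(\eps^d)+o(1),
\end{equation}
where $c$ depends only on $p$, $N$ and $\eta$. Proposition \ref{prop:structure} and (\ref{eq:budget}) give
\[
\sum_jw_j\le1,\qquad\sum_jw_j\frac{\eps^j}j\le\frac{\E|S_0(A)|}{NT}\le R-p+o(1).
\]
The function $1-\beta$ is concave and increasing, and it vanishes at $0$. Jensen's inequality yields
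\[
\sum_jw_j\eps^{j-1}=\sum_jw_j\big(1-\beta(\eps^j/j)\big)\le1-\beta(R-p)+o(1).
\]
Together with (\ref{eq:area}) and (\ref{eq:X}), this shows that
\[
\liminf\sigma/\delta\ge(1-\eta)\big(\beta(R-p)-c\,d\,h(\eps^d)/\eps\big).
\]
Let $d\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

Theorems \ref{thm:ach} and \ref{thm:conv} combine into the main result.

\begin{theorem}\label{thm:main}
Consider large-field streaming codes with $N$ symbols per packet in the i.i.d.\ PEC. Fix $N$ and a symbol error probability $P\in(0,\eps)$, and let $\beta=\beta\big(pP/(1-P)\big)$. Define $\kappa_\Delta$ by
\[
R^*(\Delta,P)=\frac1{1-P}\left(p-\kappa_\Delta\sqrt{\frac{p\eps\ln\Delta}\Delta}\right).
\]
Then
\[
0<\beta\le\liminf_{\Delta\to\infty}\kappa_\Delta\le\limsup_{\Delta\to\infty}\kappa_\Delta\le\sqrt{\beta^2+\frac{\beta(1-\beta)}N}\le\beta+\frac1{2N}.
\]
\end{theorem}

\begin{IEEEproof}
We have $0<pP/(1-P)<\eps$, so $0<\beta<1$. Let $\kappa$ exceed the square root above, and put $R_\Delta=(p-\kappa\delta)/(1-P)$. For large $\Delta$, Theorem \ref{thm:ach} gives $\sigma^*(R_\Delta,\Delta)\le\kappa\delta$, which means $p_e^*(R_\Delta,\Delta)\le P$. This proves the upper bound.

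Next, choose $R_\Delta\ge R^*(\Delta,P)-1/\Delta$ with $p_e^*(R_\Delta,\Delta)\le P$. Then
\[
p-R_\Delta(1-P)\ge\sigma^*(R_\Delta,\Delta)\ge0.
\]
With the first part, this implies $R_\Delta\to p/(1-P)$. Theorem \ref{thm:conv} now gives the lower bound.
\end{IEEEproof}

Since $\sigma^*_{\rm slot}\ge\sigma^*$, the same two theorems also cover the slot error probability.

\begin{corollary}\label{cor:slot}
Fix $K$ and $N$ with $R=K/N\in[p,1)$. As $\Delta\to\infty$,
\[
p^*_{\rm slot}(R,\Delta)=1-\frac pR+\Theta\Big(\sqrt{\frac{\ln\Delta}\Delta}\Big).
\]
If $R=p$, then both $p^*_{\rm slot}$ and $p_e^*$ equal $(1+o(1))\sqrt{\eps\ln\Delta/(p\Delta)}$.
\end{corollary}

For example, the formula in \cite[Theorem 2]{Huang} concerns rate $1/2$ and $p>1/2$. At its boundary $p=1/2$, the best rate-$1/2$ code has slot error probability $(1+o(1))\sqrt{\ln\Delta/\Delta}$.

\begin{remark}\label{rem:sep}
\textit{(Discarding is not second-order optimal)} Suppose that a code ignores a fixed set of symbols and delivers the others with vanishing average error probability. Then all but $o(T)$ symbols are lost with probability $o(1)$ or $1$. By Proposition \ref{prop:structure}(a), each $w_j$ in (\ref{eq:X}) is $o(1)$, and the proof of Theorem \ref{thm:conv} gives $\liminf\sigma/\delta\ge1$. For $R>p$, both bounds of Theorem \ref{thm:ach} are strictly below $1$. Such codes are therefore suboptimal under both error criteria.
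\end{remark}

\begin{remark}
\textit{(Linear codes over small fields)} For a linear code over any field, the matrix rank divided by $N$ is a rank function. Thus Theorem \ref{thm:conv} also bounds the fraction of its symbols that are not $\Delta$-decodable in the sense of \cite{Su,Huang}.
\end{remark}

\begin{remark}
\textit{(Technical relation to earlier work)} The derivative in Step 1 is the area theorem of \cite{AKB}, which \cite{RP} applied to graceful degradation. Changing the channel law over a single decoding window is the method of \cite{Sahai,LTK2}. Comparing one code on nearby channels is also the starting point of \cite{KOP}. Lemma \ref{lem:and} below is a simple many-fold relative of the AND test of \cite{FLMM}. Lemma \ref{lem:mart} is a standard exponential-moment bound, used here in the spirit of sample compression \cite{LW}. To our knowledge, Propositions \ref{prop:structure} and \ref{prop:uncertainty} are new. They control a code on channel deviations of probability nearly as small as $\Delta^{-1/2}$, which is the source of the factor $\sqrt{\ln\Delta}$.
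\end{remark}

\section{Numerical Results}\label{sec:num}

The table evaluates the bounds on $\sigma^*/\delta$ from Theorems \ref{thm:ach} and \ref{thm:conv} for $p=0.7$ and $N=10$. The entries are rounded asymptotic constants, not simulations.
\begin{center}
\begin{tabular}{l|ccccc}
Rate $R$ & 0.700 & 0.709 & 0.745 & 0.800 & 0.900\\
Limiting error probability $1-p/R$ & 0 & 0.013 & 0.060 & 0.125 & 0.222\\ \hline
Converse for all codes & 1 & 0.910 & 0.700 & 0.549 & 0.275\\
RLSC with superimposed repetitions & 1 & 0.914 & 0.715 & 0.571 & 0.309\\
RLSC with discarding only & 1 & 1 & 1 & 1 & 1
\end{tabular}
\end{center}
The two bounds are already close for ten symbols per packet. At an error probability of about $6\%$, repetitions of length two remove more than a quarter of the second-order term.

\section{Conclusion}\label{sec:end}

For large-field codes in the i.i.d.\ PEC, a delay $\Delta$ costs $\Theta(\sqrt{\ln\Delta/\Delta})$ in rate at every fixed symbol error probability below $\eps$. We determined the constant to within $1/(2N)$. Short uncoded repetitions on top of an RLSC reduce it, and no other mechanism improves on them in the limit of large $N$.

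Several questions remain. For $R>p$, our bounds do not coincide at a given finite $N$, under either error criterion. The converse keeps $N$ fixed while $\Delta$ grows, so it does not cover packets whose number of symbols grows with the delay. It would also be useful to find the analogue of $\beta$ for Gilbert-Elliott channels.

\appendices

\section{Proofs of Lemmas \ref{lem:code} and \ref{lem:design}}\label{app:ach}

\subsection{Proof of Lemma \ref{lem:code}}

Write $v=v(\cD)$. Fix $v'>v$ and use the margin $\sigma=\sqrt{v'\ln\Delta/\Delta}$.

\textit{The code is well defined.} We have $Y\ge0$. Also $\E Y>0$, since otherwise every channel symbol would form a group of size one and $z(\cD)$ would equal $\eps$. By (\ref{eq:count}), for large $\Delta$,
\[
|\cD|\le\lfloor R_\Delta Nf\rfloor,\qquad r:=\frac{\mu}{R_\Delta Nf-|\cD|}\in(0,1].
\]
So every frame $j\ge1$ has enough symbols to attach. Mix the $l$-th unattached symbol if and only if $\lfloor rl\rfloor>\lfloor r(l-1)\rfloor$. Let $k_j$ be the number of mixed symbols released in frame $j$. The sum of $k_j$ over any $m$ consecutive frames is within $2N$ of $\mu m$.

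\textit{Decoding.} In each group, subtract the first delivered symbol from the other delivered symbols. Together with the delivered symbols outside the groups, this gives $Y_j$ equations in frame $j$ that involve only mixed symbols. The $Y_j$ are i.i.d.\ copies of $Y$, and the coefficients of these equations are independent and uniform.

Let $U_j=\sum_{l=1}^j(k_l-Y_l)$ and $U_0=0$. Call frame $j$ \textit{clear} if $U_j\le U_l$ for all $l<j$. In that case, Hall's theorem matches all mixed symbols released up to frame $j$ to distinct equations that contain them and are received by the end of frame $j$. The corresponding determinant is a nonzero polynomial in the coefficients. For a fixed horizon, there are finitely many such determinants. By the Schwartz--Zippel lemma, for large $q$ some choice of coefficients makes all of them nonzero. At the end of a clear frame, the decoder then knows all released mixed symbols. It also knows every released attached symbol whose group has a delivered slot.

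\textit{Missed deadlines.} Let $n=\lfloor\Delta/f\rfloor-1$. A symbol released in frame $j$ is not due before the end of frame $j+n-1$. If none of the frames $j,\dots,j+n-1$ is clear, then $U_{j+n-1}>\min_{l<j}U_l$. Hence, for some $m\ge n$, the $m$ frames ending at $j+n-1$ satisfy
\[
\sum_l(Y_l-\E Y)\le-Nf\sigma m+2N.
\]
Put $y=\sigma/(Nv')$ and $\Lambda(y)=\ln\E e^{-y(Y-\E Y)}=N^2fvy^2/2+O(y^3)$. Read the frames backwards from $j+n-1$. Then $\exp\{-y\sum_l(Y_l-\E Y)-m\Lambda(y)\}$ is a nonnegative martingale in $m$ with mean one. By its maximal inequality, the event above has probability at most
\[
\exp\big\{2Ny-n\big(yNf\sigma-\Lambda(y)\big)\big\}=\Delta^{-1+v/(2v')+o(1)}=o(\Delta^{-1/2}).
\]

\textit{Throughput.} On average, a frame has $\mu$ mixed symbols and $Nfp-\E Y$ groups with a delivered slot. The sum of these two numbers is $Nf(p-\sigma)$. Thus $\sigma^*\le\sigma+o(\Delta^{-1/2})$, and we let $v'\downarrow v$.

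For the slot error probability, attach the $K$ symbols of one source packet to the $K$ copies of a group. Mix or discard the other source packets whole, by the same rule. All the estimates remain valid. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:design}}

Choose $d$ with $\eps^{d+1}/(d+1)<z\le\eps^d/d$. Choose rational weights $w_d,w_{d+1}\ge0$ with sum one, such that $z'=\sum_jw_j\eps^j/j$ is slightly smaller than $z$. Then $\beta':=\beta(z')=1-\sum_jw_j\eps^{j-1}$ is arbitrarily close to $\beta$. For arbitrarily large $f$, we can partition $[f]$ so that a fraction $w_j$ of the slots lies in groups of size $j$.

\textbf{(a)} Give each layer this partition, relabeled by its own independent uniform permutation of $[f]$. Then $z(\cD)=z'$. We have $Y=\sum_{k=1}^NY^{(k)}$, where $Y^{(k)}$ is the sum of $(|A\cap D|-1)^+$ over the groups of layer $k$. We use the Efron--Stein inequality in the form
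\[
\Var F(A)\le p\eps\sum_u\E\big\{\big(F(A\cup\{u\})-F(A\setminus\{u\})\big)^2\big\}.
\]
Adding $u$ increases $Y^{(k)}$ by one if another slot of its group is delivered, and by zero otherwise. Thus $\Var Y^{(k)}\le fp\eps\beta'$.

Let $\bar Y(A)$ be the average of $Y^{(k)}$ over the permutation. If $l$ slots other than $u$ are delivered, adding $u$ increases $\bar Y$ by
\[
1-\sum_jw_j\binom{f-1-l}{j-1}\Big/\binom{f-1}{j-1}.
\]
This quantity lies in $[0,1]$ and tends to $\beta'$ in probability as $f\to\infty$. Hence $\Var\bar Y\le fp\eps(\beta'^2+o(1))$. The covariance of two different layers, averaged over their permutations, is $\Var\bar Y$. Therefore some choice of permutations has
\[
v(\cD)/(p\eps)\le\beta'/N+(1-1/N)\beta'^2+o(1).
\]

\textbf{(b)} Give $K$ layers the same partition, so that $z(\cD)=Rz'$. A group $D$ of size $j$ contributes $|A\cap D|-R\,\mathbf 1\{A\cap D\ne\emptyset\}$ to $Y/N$. These contributions are independent, with variance $jp\eps-2Rjp\eps^j+R^2\eps^j(1-\eps^j)$. Hence
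\[
\frac{v(\cD)}{p\eps}=1-2R(1-\beta')+\frac{R^2}{p\eps}\sum_jw_j\frac{\eps^j(1-\eps^j)}j.
\]
The claim follows from $1-\eps^j\le\min\{1,jp\}$. \hfill$\blacksquare$

\section{Proofs of Lemmas \ref{lem:rank} and \ref{lem:local}}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:rank}}

Take a large horizon $T_0$ along the outer limit in the definition of $p_e^*$, and optimal codes along the inner limit. Let $T=\ell\lfloor T_0/\ell\rfloor$. Keep the symbols and packets of the first $T$ slots, and the decoders of the symbols with $t_i\le T-\Delta$.

The \textit{type} of a source sequence is the set of pairs $(i,A)$, $A\subseteq[T]$, for which decoder $i$ is wrong. The number of possible types does not depend on $q$. Hence the types of probability below $1/q$ have vanishing total probability. So some type of probability at least $1/q$ has a conditional expected number of errors at most $1+o(1)$ times the unconditional one.

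Condition on this type, and divide all joint entropies of symbols and packets by $Nq\ln2$. Along a subsequence of $q$, the type is constant and these numbers converge to a nondecreasing submodular function $H$. Conditioning lowers the entropy of the whole source by at most $\ln q$. Together with $H(s_i)\le1/N$ and subadditivity, this gives $H(s_B)=|B|/N$. The other two conditions in (\ref{eq:axioms}) are immediate.

If $t_i\le T-\Delta$ and $(i,A)$ is not in the type, decoder $i$ is always correct under the conditional law. Then $i\notin S(A)$. As $T_0\to\infty$, we obtain $\E|S(A)|\le(p_e^*+o(1))RNT+N\Delta$. This gives $\sigma\le\sigma^*+o(1)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:local}}

\textbf{(a)} The set $\{i\in S(A):t_i\le b\}$ depends only on $A\cap[b+\Delta]$, and $x_{A\cap[b+\Delta]}$ determines $s_{I'\setminus S(A)}$. Thus $\zeta_I$ has the stated dependence, and $0\le\zeta_I\le\ell+\Delta$.

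Let $F$ be determined by the symbols that arrive by slot $b$, and let $B$ index later symbols. By (\ref{eq:axioms}), $H(F,s_B)=H(F)+|B|/N$. The symbols with $t_i>b$ can therefore be removed from the conditioning in $\lambda_I$ without changing its value. So $\lambda_I$ also has the stated dependence, and $0\le\lambda_I\le\ell$.

\textbf{(b)} The chain rule gives $\sum_I\lambda_I=\xi$. It also gives $\zeta_I\le\sum_{i\in I'}e_i$, where
\[
e_i=\mathbf 1\{i\in S(A)\}/N-H(s_i|s_{[i-1]},x_A)\ge0.
\]
By (\ref{eq:xi}), $\sum_ie_i=\xi$. Each $i$ lies in at most $2+\Delta/\ell$ of the sets $I'$, which proves (b).

\textbf{(c)} Removing one packet increases $H(s_{I'}|x_{A\cap[b+\Delta]})$ by at most one. The claim follows from the definition of $\zeta_I$, since $S(A)\subseteq S(A')$ and $\zeta_I(A)\ge0$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:structure}}\label{app:structure}

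In this appendix, $A,A_1,A_2,\dots$ are independent delivered sets of the true channel, unless stated otherwise.

\subsection{Families That Are Almost Closed Under Unions}

\begin{lemma}\label{lem:and}
For all $p,\pi,\eta\in(0,1)$, there are an integer $k$ and a number $\tau>0$, independent of $T$, with the following property. Let $\cF$ be a family of subsets of $[T]$ that is closed under taking subsets. Suppose that $\Pr(A\in\cF)\ge\pi$ and
\[
\Pr\big(A_1,\dots,A_k\in\cF,\ A_1\cup\dots\cup A_k\notin\cF\big)\le\tau.
\]
Then, for some $D\subseteq[T]$, the events $\{A\in\cF\}$ and $\{A\cap D=\emptyset\}$ differ with probability at most $\eta$.
\end{lemma}

\begin{IEEEproof}
Let $\nu$ be the law of $A$ given $A\in\cF$. Its relative entropy from the true law is at most $\ln(1/\pi)$. Call $u$ \textit{low} for $A$ if $\nu(u\in A\mid A\cap[u-1])<p/2$, and let $\alpha_u=\nu(u\text{ is low})$. The chain rule for relative entropy and Pinsker's inequality give
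\[
\sum_u\alpha_u\le c:=2\ln(1/\pi)/p^2.
\]
Put $J=\{u:\alpha_u>1/16\}$, so that $|J|\le16c$. Let
\[
D=\{u\in J:\nu(u\in A)\le\eta/(32c)\}.
\]
Then $\Pr(A\in\cF,\ A\cap D\ne\emptyset)\le\eta/2$.

Let $U$ be the union of $k\ge2$ independent samples from $\nu$, where $k$ is so large that $1-(1-p/2)^{k/2}\ge p$. A slot $u\notin J$ is low for at least $k/2$ samples with probability at most $2^k\alpha_u^{k/2}\le16\alpha_u2^{-k}$. Reveal the samples slot by slot. Whenever $u$ is low for fewer than $k/2$ of them, the conditional probability of $u\in U$ is at least $p$. We can therefore generate a true pattern $A$ alongside the samples, so that $A\setminus J\subseteq U$ except with probability $16c\,2^{-k}$.

Moreover, $J\setminus D\subseteq U$ except with probability $16c\,e^{-k\eta/(32c)}$. By hypothesis, $U\in\cF$ except with probability $\tau\pi^{-k}$. Choose $k$ and then $\tau$ so that these three bounds sum to at most $\eta/2$. Outside the three exceptional events, $A\setminus D\subseteq U\in\cF$. Hence
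\[
\Pr(A\cap D=\emptyset,\ A\notin\cF)\le\Pr(A\setminus D\notin\cF)\le\eta/2.
\]
\end{IEEEproof}

\subsection{Proof of Part (a)}

Let $\rho(U,B)=H(x_U|s_{B^c})$, so that $\xi(A)=\rho(A,S(A))$. In each argument, $\rho$ is nondecreasing, submodular, and zero on the empty set. For the second argument, submodularity follows from $\rho(U,B)=H(x_U,s_{B^c})-|B^c|/N$. We also have $\rho(U,B)\le\min\{|U|,|B|/N\}$. If $x_A$ determines $s_B$, then $H(s_B|s_{B^c})\le H(x_A|s_{B^c})$. Thus
\begin{equation}\label{eq:decoded}
B\cap S(A)=\emptyset\quad\Longrightarrow\quad|B|/N\le\rho(A,B).
\end{equation}

Fix $0<\eta<\eps^d-\eps^{d+1}$, and take $k$ and $\tau$ from Lemma \ref{lem:and} with $\pi=\eps^d$. Let $U=A_1\cup\dots\cup A_k$ and $B=\bigcap_jS(A_j)\setminus S(U)$. By (\ref{eq:decoded}),
\[
|B|/N\le\rho(U,B)\le\sum_j\rho(A_j,B)\le\sum_j\xi(A_j).
\]
Hence $\E|B|\le Nk\sigma T$, and only $o(T)$ indices have $\Pr(i\in B)>\tau$.

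Let $\cG$ consist of the indices with $\Pr(i\in B)\le\tau$ and $\Pr(i\in S(A))\ge\eps^d$. The second bound in (a) follows. For $i\in\cG$, apply Lemma \ref{lem:and} to $\{A:i\in S(A)\}$ to obtain $D_i$. Since $\eps^{|D_i|}\ge\eps^d-\eta>\eps^{d+1}$, we have $|D_i|\le d$. The first sum in (a) is at most $\eta NT$. Letting $\eta\to0$ sufficiently slowly along the sequence proves (a).

\subsection{Proof of Part (b)}

We show that (b) holds after $o(T)$ indices are removed from $\cG$. Such a removal preserves (a).

We use Shearer's inequality in the following form. Let $g$ be nondecreasing and submodular on subsets of $[m]$, with $g(\emptyset)=0$. If a random set $Z$ contains each element with probability at least $\alpha$, then $\E g(Z)\ge\alpha g([m])$. This follows by taking expectations in $g(Z)\ge\sum_{j\in Z}\big(g([j])-g([j-1])\big)$.

For $B\subseteq\cG$, let $D(B)=\bigcup_{i\in B}D_i$. Fix any $B\subseteq\cG$ and any $U$ disjoint from $D(B)$. The random sets $A\cap U$ and $B\cap S_0(A)$ are independent. Applying Shearer's inequality to each argument of $\rho$ gives
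\[
p\,\eps^d\rho(U,B)\le\E\rho\big(A\cap U,B\cap S_0(A)\big)\le\E\,\xi(A)+\E|S_0(A)\setminus S(A)|/N=o(T).
\]
The right side does not depend on $U$ or $B$. Take $U=A\setminus D(B)$ and use (\ref{eq:decoded}). Uniformly over all patterns $A$ and all $B\subseteq\cG\setminus S(A)$, we get
\begin{equation}\label{eq:hall}
|B|\le N|A\cap D(B)|+o(T).
\end{equation}

The sets $F_u=\{i\in\cG:D_i\cap A=\{u\}\}$ are pairwise disjoint, and they are disjoint from $S_0(A)$. Apply (\ref{eq:hall}) to the union of the sets $F_u\setminus S(A)$ over all $u$ with $|F_u|>N$. With (a), this gives
\[
\E\sum_u(|F_u|-N)^+\le\E\big|\cG\cap(S(A)\setminus S_0(A))\big|+o(T)=o(T).
\]
Let $n_u$ be the number of $i\in\cG$ with $u\in D_i$. From these indices, form $\lfloor n_u/(N+1)\rfloor\ge(n_u-N)^+/(N+1)$ disjoint batches of size $N+1$. Each batch lies entirely in $F_u$ with probability at least $p\eps^{d(N+1)}$. The number of batches that do so is at most $(|F_u|-N)^+$. Therefore $\sum_u(n_u-N)^+=o(T)$. Removing at most this many indices from $\cG$ gives (b). \hfill$\blacksquare$

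\section{Proof of Proposition \ref{prop:uncertainty}}\label{app:uncertainty}

\begin{lemma}\label{lem:mart}
Let $r_1,\dots,r_m$ be independent Bernoulli variables with means at least $\gamma>0$. Let $W$ be a finitely valued random variable, possibly dependent on them. If each $Y_j\in[0,1]$ is a function of $(W,r_1,\dots,r_{j-1})$, then
\[
\E\sum_jY_j\le\frac2\gamma\Big(\E\sum_jr_jY_j+\Ent(W)\Big).
\]
\end{lemma}

\begin{IEEEproof}
For $y\in[0,1]$, we have $\E e^{(\gamma/2-r_j)y}\le e^{\gamma y/2}(1-\gamma y/2)\le1$. So for each fixed $w$, the variable
\[
M_w=\exp\sum_j(\gamma/2-r_j)\,Y_j(w,r_1,\dots,r_{j-1})
\]
has mean at most one. Let $\pi$ be the law of $W$. Then $\E\{\pi(W)M_W\}\le\sum_w\pi(w)\E M_w\le1$. Jensen's inequality gives $\E\ln M_W\le\Ent(W)$, which is the claim.
\end{IEEEproof}

Each slot shares a set $D_i$ with at most $N(d-1)$ other slots. Greedy coloring therefore partitions $I$ into at most $Nd$ classes, each of which meets every $D_i$ at most once. Fix one class $\Gamma$, and write $S=S(A)$ and $S_0=S_0(A)$. For $u\in\Gamma$, let
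\[
B_u=\{i\in(\cG\cap I')\setminus(S\oplus S_0):\ u\in D_i,\ A\cap D_i\subseteq\{u\}\}.
\]
These sets are pairwise disjoint, have size at most $N$, and are functions of $(W_I,A\setminus\Gamma)$. If $u\notin A$, then $B_u\subseteq S$. If $u\in A$, then $B_u\cap S=\emptyset$. Let
\[
B_0=\{i:t_i\le b\}\setminus\Big(S\cup\bigcup_{u\in\Gamma}B_u\Big).
\]
The set $B_0$ is also a function of $(W_I,A\setminus\Gamma)$. To see this, consider an index $i$ with $t_i\le b$ that lies in no $B_u$.
\begin{itemize}
\item If $t_i<a-\Delta$, its membership in $S$ depends only on $A\cap[a-1]$.
\item If $i\in I'\cap(S\oplus S_0)$, its membership is recorded in $W_I$.
\item Otherwise, $i\in S$ exactly when $i\in S_0$. For an index outside all $B_u$, this happens exactly when $i\in\cG$ and $D_i$ avoids both $\Gamma$ and $A\setminus\Gamma$.
\end{itemize}

For $u\in\Gamma$, define
\[
Z_u=\big(s_{B_0},\ x_{(A\cap[b])\setminus\Gamma},\ (s_{B_v},x_v)_{v\in A\cap\Gamma,\,v<u}\big),
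\]
\[
J_u=|B_u|/N-H(s_{B_u}|Z_u),\qquad G_u=H(x_u|Z_u,s_{B_u}).
\]
The numbers $J_u$ and $G_u$ lie in $[0,1]$. They are functions of $W_I$, $A\setminus\Gamma$ and $A\cap\Gamma\cap[u-1]$. All source symbols in $Z_u$ arrive by slot $b$ and are not lost, so $x_{A\cap[b+\Delta]}$ determines $Z_u$. Consequently,
\begin{equation}\label{eq:one}
H(x_u|x_A)\le\mathbf 1\{u\notin A\}\,|B_u|/N+G_u.
\end{equation}

\textit{Erased slots.} Let $B=\bigcup_{u\in\Gamma\setminus A}B_u\subseteq S\cap I'$. Then
\[
\sum_{u\in\Gamma\setminus A}H(s_{B_u}|Z_u)\ge H(s_B|x_{A\cap[b+\Delta]})\ge H(s_{I'}|x_{A\cap[b+\Delta]})-\frac{|(S\cap I')\setminus B|}N.
\]
Rearranging gives
\begin{equation}\label{eq:two}
\sum_{u\in\Gamma\setminus A}J_u\le\zeta_I.
\end{equation}

\textit{Delivered slots.} Let $B'=\bigcup_{u\in\Gamma\cap A}B_u$, so that $B_0\cup B'=\{i:t_i\le b\}\setminus S$. By the chain rule,
\begin{align*}
\sum_{u\in\Gamma\cap A}\big(|B_u|/N-J_u+G_u\big)
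&=H\big(s_{B'},x_{\Gamma\cap A}\,\big|\,s_{B_0},x_{(A\cap[b])\setminus\Gamma}\big)\\
&\le|B'|/N+\sum_{u\in\Gamma\cap A}H(x_u|s_{B_0\cup B'},x_{A\cap[u-1]}).
\end{align*}
As in the proof of Lemma \ref{lem:local}(a), adding symbols with $t_i>b$ to the conditioning changes nothing. So the last sum is at most $\lambda_I$, and
\begin{equation}\label{eq:three}
\sum_{u\in\Gamma\cap A}G_u\le\lambda_I+\sum_{u\in\Gamma}J_u.
\end{equation}

Now condition on $A\setminus\Gamma$. The slots of $\Gamma$ remain independent, and conditioning does not increase the entropy of $W_I$ on average. Apply Lemma \ref{lem:mart} to $J_u$ with the erasure indicators, and then to $G_u$ with the delivery indicators. By (\ref{eq:two}) and (\ref{eq:three}),
\begin{align*}
\E_Q\sum_{u\in\Gamma}J_u&\le\frac2\gamma\big(\E_Q\zeta_I+\Ent_Q(W_I)\big),\\
\E_Q\sum_{u\in\Gamma}G_u&\le\frac2\gamma\Big(\E_Q\lambda_I+\E_Q\sum_{u\in\Gamma}J_u+\Ent_Q(W_I)\Big)\le\frac6{\gamma^2}\big(\E_QL_I+\Ent_Q(W_I)\big).
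\end{align*}
Finally,
\[
\E_Q\big\{\mathbf 1\{u\notin A\}|B_u|\big\}\le\sum_{i\in\cG:\,u\in D_i}Q(D_i\cap A=\emptyset).
\]
Summing (\ref{eq:one}) over $u\in\Gamma$ and over the at most $Nd$ classes proves the proposition. \hfill$\blacksquare$

\end{document}
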